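# How Many Subgradients Reveal a Training Set?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed solvers for regularized risk minimization leave the data with its owners, who report only the value and a subgradient of the empirical risk. We ask how many such calls are needed to reconstruct the training set when the loss is piecewise linear. For Support Vector Machines the answer, up to logarithmic factors, is a quantity that we call the *load* of the data matrix, which combines sparsity and rank. A polynomial time algorithm attains this bound on every fixed-precision dataset without knowing its sparsity pattern, and a matching lower bound holds around every data matrix. Earlier guarantees spend at least one gradient per example, whereas the load can stay bounded as the sample grows. In particular, $\tilde O(k\Delta)$ calls in total recover all documents that have at most $k$ distinct words, one of which occurs in at most $\Delta$ documents.

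**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Security, Theory

**Keywords:** Data Locality, Reconstruction, Support Vectors, Sparse Data, Query Complexity

## 1. INTRODUCTION

Linear models are commonly trained by minimizing

$$J(w)=\lambda\Omega(w)+R_{\rm emp}(w),\qquad R_{\rm emp}(w)=\frac1m\sum_{i=1}^m l(x_i,y_i,w),\tag{1}$$

with examples $x_i\in\mathbb R^d$ and labels $y_i$. In the solver of Teo, Le, Smola and Vishwanathan [9], the data never leaves its owners. The solver sends a vector $w$ and receives $R_{\rm emp}(w)$ and a subgradient, summed over all owners. We refer to this exchange as a *call*. Section 4.1 of [9] suggests that the design protects the examples when the derivative of the loss takes few values, as it does for Support Vector Machines (SVMs).

Enough calls defeat this protection. By moving $w$ along a line, one can find the kinks of the risk one at a time and read an example off each jump of the gradient [3, 5, 7]. This costs at least one gradient per example. The solver of [9] stops after 20 to 200 iterations, on datasets with up to millions of examples, so an owner could hope to stay safe by limiting the number of calls.

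We therefore ask: *for a given training set, how many calls does reconstruction take?* For dense data we show that a number proportional to $m$ is necessary. The text collections that motivate [9] are sparse, however, and mix rare features with very frequent ones. We show that for such data the number of calls can be polylogarithmic in $m$, and that the rare features expose the frequent ones.

Section 2 defines the load and states matching upper and lower bounds. Section 3 reduces the loss functions to a common form, and Section 4 describes the algorithm. Section 5 discusses related work and limitations. The proofs are in the appendix.

## 2. THE COST OF RECONSTRUCTION

A subgradient carries information in two ways. First, its $j$-th coordinate is one measurement of column $j$ of the data matrix. Second, it depends on which examples have passed their kinks, and this is a threshold test on entire rows.

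To see the second effect, suppose that each example has an indicator feature of its own, in addition to $k$ features shared by all. The weight on the indicator sets a separate threshold for that example, and the corresponding gradient coordinate reports the outcome. Simultaneous binary searches then read the shared features of all examples with $O(k)$ calls per bit of precision. In general, the number of outcomes that can be read at once is governed by a rank.

### 2.1 The Load of a Matrix

Let $X\ne0$ be the $m\times d$ matrix with rows $x_i$. Write $X_{S,A}$ for the submatrix with rows $S$ and columns $A$, and $\operatorname{nnz}$ for the number of nonzero entries. The *frequency* $\Delta_j$ of feature $j$ is the number of nonzeros in column $j$. We define the *load* of $X$ as

$$\Gamma(X):=\max_{S,\;A\neq\emptyset}\ \frac{\operatorname{nnz}(X_{S,A})}{|A|+\operatorname{rank}X_{S,A^c}}.\tag{2}$$

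The numerator counts the unknowns in a block, and the denominator counts the two ways of observing them. Deleting rows does not increase the load.

**Lemma 1** *(a) We have $\operatorname{nnz}(X)/d\le\Gamma(X)\le\max_j\Delta_j$.*

*(b) If the rows are linearly independent and have at most $k$ nonzeros each, then $\Gamma(X)\le k$.*

*(c) If each row has at most $k$ nonzeros, one of them in a column of frequency at most $\Delta$, then $\Gamma(X)\le k\Delta$.*

The sparsity pattern alone does not determine the load. Take $k$ blocks of $k$ examples, where each block has $k$ features of its own and all examples share $k$ further features. If the diagonal blocks are nonsingular, then $\Gamma\le2k$ by (b). If they have rank one, taking $A$ to be the shared features gives $\Gamma\ge k^2/2$.

### 2.2 Upper and Lower Bounds

We consider convex losses with at most $q$ kinks,

$$l(x_i,y_i,w)=a_{i0}\langle x_i,w\rangle-b_{i0}+\sum_{r=1}^q\max\big(0,\;a_{ir}\langle x_i,w\rangle-b_{ir}\big),\tag{3}$$

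where all $x_{ij}$, $a_{ir}$ and $b_{ir}$ are integers of absolute value at most $M$. Fixed-point data takes this form after rescaling. The attacker knows $m,d,q,M$. Replies are exact, and the owner may return any subgradient. For $0<\delta<1$, put $L:=\lceil\log_2(4qmdM/\delta)\rceil$.

**Theorem 2** *Given an integer $\gamma\ge q\,\Gamma(X)$, Algorithm 1 makes $O(\gamma L^{13})$ calls and runs in polynomial time. With probability at least $1-\delta$, it outputs $R_{\rm emp}$ exactly, as an affine function plus an explicit sum of hinge terms.*

There is no distributional, separation or general position assumption. An attacker with a fixed budget simply uses the largest $\gamma$ it can afford.

For the soft margin loss $\max(0,1-y\langle x,w\rangle)$, the risk determines the multiset of vectors $y_ix_i$ (Section 3.1). For this loss the load is also a lower bound. Here we take the derivative at the kink to be zero, as in [9].

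**Theorem 3** *Let $X\neq0$ be any integer matrix with entries bounded by $M\ge(20md)^2$, and fix any labels. Consider all integer matrices that have the zero pattern of $X$, entries bounded by $M$, and load at most $2\Gamma(X)$. An algorithm that recovers the soft margin risk of each of them with probability at least $1/2$ must make more than $\Gamma(X)/16$ calls in the worst case.*

Thus knowing the pattern and the labels saves at most logarithmic factors. A matrix without zeros has $\Gamma=m$, so limiting the number of calls does prevent exact reconstruction of general dense data. For sparse examples we obtain a guarantee that makes no assumption on the rest of the dataset.

**Corollary 4** *For the soft margin loss and any $X$, $k$ and $\Delta$, a total of $O(k\Delta L^{11})$ calls suffices to recover, with probability at least $1-\delta$, every $y_ix_i$ that has at most $k$ nonzero features, one of which has frequency at most $\Delta$.*

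## 3. LOSS FUNCTIONS

### 3.1 What the Risk Determines

Form (3) includes the hinge, soft margin, novelty, absolute deviation and quantile losses of [9] with $q=1$, and the $\epsilon$-insensitive loss with $q=2$.

For the soft margin loss, a kink $\{w:\langle z,w\rangle=1\}$ determines $z=y_ix_i$, and the jump of the gradient across it gives the multiplicity of $z$. If the features are nonnegative, as word counts are, the sign of $z$ gives the label. For absolute deviation and quantile losses, the risk determines the pairs $\pm(x_i,y_i)$ with $x_i\ne0$, provided no two pairs are proportional.

### 3.2 A Normal Form

We write *w.h.p.* for a failure probability of at most $2^{-cL}$, where the constant $c$ can be made as large as desired by increasing the constants in $O(\cdot)$. Union bounds over polynomially many events are left implicit. We often use the following fact, obtained by conditioning on everything before the last variable that occurs.

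> $(\star)$ If each variable, given the earlier ones, is uniform on $K$ distinct values, then a nonzero affine function of the variables vanishes with probability at most $1/K$.

Move the origin to a uniform point of an integer cube of side $2^{O(L)}$. W.h.p. it lies on no kink. By the identity $\max(0,a)=a+\max(0,-a)$, we may orient each nonconstant hinge term so that it vanishes near the origin. Terms with the same kink are then positive multiples of each other, and we add them. This gives

$$mR_{\rm emp}(w)=\text{affine function}+\sum_{i=1}^n\max(0,\langle z_i,w\rangle-\beta_i).\tag{4}$$

Here $n\le qm$, and the hyperplanes $\langle z_i,w\rangle=\beta_i$ are distinct. The vectors $z_i\ne0$ and the offsets $\beta_i>0$ are integral, with entries bounded by a known integer $B=2^{O(L)}$.

We call the $z_i$ *rows* and collect them in a matrix $Z$. Each is a nonzero multiple of a row of $X$, and each row of $X$ needs to be used at most $q$ times. Hence $\Gamma(Z)\le q\Gamma(X)\le\gamma$. We may assume $\gamma\le qm$.

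One call at the origin reveals the affine function. Say that row $i$ is *on* at $w$ if $\langle z_i,w\rangle\ge\beta_i$, and let

$$G(w):=\sum_{i\text{ on at }w}z_i.$$

For rational $w$, one call at $(1+\eta)w$ with a small $\eta>0$ gives $G(w)$, since that point lies on no kink and has the same rows on. Here and below, a sufficiently small $\eta$ can be computed from $B$ and the bit lengths of the vectors involved. It remains to recover the pairs $(z_i,\beta_i)$ from $G$.

## 4. ARCHITECTURE OF THE ATTACK

The interface has no row indices, so we first create names for the rows. Draw $u$ uniformly from $\{1,\dots,N_0\}^d/(4dBN_0)$, with $N_0=2^{O(L)}$, and define

$$\phi_i:=\beta_i-\langle z_i,u\rangle,\qquad \tau_{ij}:=\phi_i/z_{ij}\quad(z_{ij}\ne0).\tag{5}$$

Row $i$ is on at $u+t$ exactly when $\langle z_i,t\rangle\ge\phi_i$. We call $\phi_i$ its *name* and $\tau_{ij}$ its *crossing time* along feature $j$.

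Since $|\phi_i-\beta_i|\le1/4$, the name is positive and determines $\beta_i$. Crossing times are rationals in $[-2B,2B]$ with denominator at most $N:=4dB^2N_0$. The hyperplanes are distinct, so $(\star)$ shows that w.h.p.

$$\phi_i\ne\phi_{i'}\quad\text{and}\quad\tau_{ij}\ne\tau_{i'j}\qquad\text{for all }i\ne i',\tag{6}$$

whenever these quantities are defined. We assume (6) from now on. Column $j$ has been *read* if we know all pairs $(\phi_i,z_{ij})$ with $z_{ij}\ne0$.

### 4.1 Modules

A row *avoids* a set of features if it is zero there, and otherwise *meets* the set. The first module restricts the interface to part of the data.

**Lemma 5 (Masking)** *For any set $D$ of features, two calls to $G$ simulate one call to the corresponding function for the rows that avoid $D$.*

By subtraction, we can also restrict to the rows that avoid $D$ and meet another set, and we can remove rows already recovered. After a restriction, $Z$, $G$ and all frequencies refer to the rows that remain.

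The second module finds and reads rare columns.

**Lemma 6 (Probing)** *Let $P$ be a set of features in which every row has at most $s$ nonzeros, and let $K\ge1$ be an integer. With $O(Ks^3L^3)$ calls we can w.h.p. read a subset of $P$ that contains all its features of frequency at most $K$, and contains only features of frequency $O(Ks^2L)$.*

The third module uses rare columns to recover all remaining entries.

**Lemma 7 (Completion)** *Suppose that every row meets a set $Q$ of columns that have been read. Let the integer $\Delta$ bound both $4\Gamma(Z)$ and the frequencies in $Q$. Then $O(\Delta L^6)$ calls recover all rows w.h.p.*

Algorithm 1 combines the modules. A *$p$-set* contains each feature independently with probability $p$. Masking a $p$-set hides the long rows, which would otherwise violate the hypothesis of Lemma 6.

**Algorithm 1** Reconstruction

```
Pass to the normal form (4) and draw u.
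repeat O(L²) times                                          (a round)
  for p = 1/2, 1/4, ... down to 1/(4d), O(L) times each     (a trial)
    Draw a p-set D. Within this trial, use only the
      unrecovered rows that avoid D.
    for K = 1, 2, 4, ... up to 16γ, ⌈64γL/K⌉ times each
      Draw a p-set P and apply Lemma 6 with s = O(L).
    Let Q be the set of all columns read in this trial.
    Restrict to the rows meeting Q and recover them by Lemma 7.
```

### 4.2 The Descent Check

It is also proposed in [9] that an owner detect abuse by checking whether $J$ decreases on its data. This check can be passed if the attacker chooses the starting point and knows one feature that is absent from the data.

Run the attack on the other features. The bit lengths of its queries are bounded in advance, so $|J|\le W$ on all of them for some known $W$. Now give the absent feature a weight whose $\ell_1$ or squared $\ell_2$ penalty falls by $3W$ per call. The replies are unchanged, and $J$ decreases strictly.

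## 5. OUTLOOK AND DISCUSSION

**Related Work** The closest guarantee that we know is due to Milli et al. [7]. They recover a sum of $m$ rectified linear units with linearly independent weights from $O(m\log m)$ gradient and value queries, by searching along a line. They allow coefficients of either sign, whereas we need convexity. For convex sums with $k$-sparse, fixed-precision weights, Theorem 2 and Lemma 1(b) reduce their bound to $\tilde O(k)$. Chen et al. [2] learn general networks with one hidden layer from polynomially many value queries.

In federated learning, Fowl et al. [5] and Diana et al. [3] isolate examples between parallel hyperplanes, using at least one neuron's gradient per example. Melis et al. [6] observed that sparse gradients reveal which words occur in a batch. Reconstruction from aggregate answers goes back to Dinur and Nissim [4], whose queries address records by index.

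Musco and Ramesh [8] characterize the cost of recovering a matrix with a known sparsity pattern from products with the matrix and its transpose. Their answer is the degeneracy of the pattern. Their algorithm peels off sparse rows and columns, and Lemma 7 shares this plan. Our interface supplies neither kind of product, nor the pattern, nor row indices. The cost of simulating the products is what brings rank into (2). We also use isolation by random subsampling [10] and majority decoding of sparse vectors in the style of [1].

**Extensions and Future Work** Our results concern query complexity, and we make no claim of practical efficiency. Three questions remain open.

- We have not optimized the exponent of $L$. The right logarithmic factor is unknown.
- The algorithm uses large, high-precision queries and exact replies. We do not know the complexity when the owner bounds $\|w\|$ or adds noise.
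- The attacker chooses its queries. We do not know when the subgradients from an honest run of the bundle method already determine the data.

**Summary** Up to logarithmic factors, the number of calls needed to reconstruct an SVM training set is its load. The load equals the sample size for dense data. For short documents that each contain a rare word, it does not grow with the sample size.

## A. PROOFS

Vectors indexed by a subset of the features are extended by zeros.

**PROOF LEMMA 1.** (a) Take all rows and all columns for the lower bound. The upper bound follows from $\operatorname{nnz}(X_{S,A})\le|A|\max_j\Delta_j$.

(b) The denominator in (2) is at least the rank of the rows in $S$, which is $|S|$. The numerator is at most $k|S|$.

(c) Every nonzero row of a matrix is nonzero in some member of a column basis. This gives the following fact.

> $(\dagger)$ A matrix of rank $\rho$ with at most $\Delta$ nonzeros per column has at most $\Delta\rho$ nonzero rows.

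Call a column rare if its frequency is at most $\Delta$. At most $\Delta|A|$ rows meet a rare column in $A$. By $(\dagger)$, at most $\Delta\operatorname{rank}X_{S,A^c}$ rows of $S$ meet a rare column outside $A$. Hence $|S|\le\Delta(|A|+\operatorname{rank}X_{S,A^c})$, and the numerator is again at most $k|S|$. □

**PROOF LEMMA 5.** Let $v_j=(2B+1)^j$ for $j\in D$, and let $C>B(1+\|w\|_1)$. We claim that $G(w+Cv)-G(Cv)$ is the required sum.

If row $i$ meets $D$, then $\langle z_i,v\rangle$ is a nonzero integer, because its highest term exceeds the sum of the others in absolute value. Its sign decides the state of the row at both points, so the row cancels. If row $i$ avoids $D$, it is off at $Cv$, and its state at $w+Cv$ is its state at $w$. □

**PROOF LEMMA 6.** *Isolation.* Draw $O(sL)$ subsets $F\subseteq P$, each containing every feature independently with probability $1/(2s)$. A row is *clean at $j$* for $F$ if $j$ is its only nonzero feature in $F$. For $j\in P$ and $z_{ij}\ne0$, this has probability at least $1/(4s)$. So w.h.p. every such pair is clean for some $F$. We process the sets $F$ one at a time.

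*Scans.* Suppose that each $j\in F$ has a list of distinct points, that all lists have the same length, and that $h>0$. A *scan* shuffles the lists independently and steps through them simultaneously. At each step the current points form a vector $c\in\mathbb R^F$. We draw uniform signs $\sigma\in\{\pm1\}^F$ and query $G$ at $u+c+h\sigma$ and at $u+c-h\sigma$.

The point $c_j$ *fires* if the two replies differ in coordinate $j$. A row *flips* if its two states differ, which requires

$$|\langle z_i,c\rangle-\phi_i|\le h\sum_{j\in F}|z_{ij}|.\tag{7}$$

*Search.* Put $\Lambda:=48sK$. Each $j\in F$ maintains $\Lambda$ closed intervals of length $h$ with disjoint interiors, which initially cover $[-2B,2B]$. At each level, perform $O(L)$ scans on their centers. Keep the intervals whose centers fire in at least a quarter of the scans. If more than $\Lambda/2$ are kept, *reject* $j$. Then choose $\Lambda/2$ intervals, including all kept ones unless $j$ is rejected, and halve each of them. Stop after $O(L)$ levels, when $h<N^{-2}$.

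We first show that an interval containing the crossing time of a row clean at $j$ is kept w.h.p., whatever the frequency of $j$. Fix $c$ and all signs except $\sigma_j$. Let $y^+$ and $y^-$ be the other coordinates of the two queries. Let $f_\pm(y)$ be the value of $G_j$ when coordinate $j$ equals $u_j+c_j\pm h$ and the others equal $y$.

Every term of $G_j$ is nondecreasing in coordinate $j$, and the clean row's term jumps strictly between these two positions. Thus $f_+(y)>f_-(y)$ for every $y$. If $c_j$ fired for neither value of $\sigma_j$, we would have

$$f_+(y^+)=f_-(y^-)<f_+(y^-)=f_-(y^+)<f_+(y^+).$$

So $c_j$ fires with probability at least $1/2$, and Hoeffding's inequality proves the claim.

Next we show that w.h.p. no feature of frequency at most $K$ is rejected. For a row $i$ meeting $F$, choose $j^*\in F$ maximizing $|z_{ij^*}|$. Given the other coordinates, (7) confines $c_{j^*}$ to an interval of length at most $2sh$. That interval contains at most $2s+1\le3s$ centers. So row $i$ flips at most $3s$ times per scan in expectation.

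If $\Delta_j\le K$, the firing probabilities of the centers of $j$ therefore sum to at most $3sK$. At most $24sK=\Lambda/2$ of them exceed $1/8$, and w.h.p. none of the other intervals is kept.

Let $Q\subseteq P$ consist of the features that are never rejected. Each final interval contains at most one rational of denominator at most $N$. We find it by continued fractions and call it a *candidate*. Over all sets $F$, a feature has at most $\Lambda'=O(sL\Lambda)=O(Ks^2L)$ candidates. For $j\in Q$, they include all crossing times $\tau_{ij}$. These are distinct by (6), so $\Delta_j\le\Lambda'$.

*Values.* For each $F$, pad the candidate lists with integers to $4\Lambda'$ distinct points. Perform $O(L)$ scans with $h=1/(4sBN^2)$. Fix $j\in Q\cap F$ and a candidate $\tau$, and consider the step at which $c_j=\tau$.

Suppose that a row is nonzero at $j$ and at another feature $j'\in F$. Given all other coordinates, (7) confines $c_{j'}$ to an interval shorter than $N^{-2}$, which contains at most one list point. The row therefore flips with probability at most $1/(4\Lambda')$. With probability at least $3/4$, no such row flips.

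A row clean at $j$ flips exactly when $\tau_{ij}=\tau$. Hence, w.h.p., the majority value of the absolute difference in $G_j$ is $|z_{ij}|$ if there is such a row, and zero otherwise. Since $\phi_i>0$, the sign of $z_{ij}$ is that of $\tau$, and $\phi_i=z_{ij}\tau$. This reads every column in $Q$.

The number of calls is $O(sL)\cdot O(L^2\Lambda+L\Lambda')=O(Ks^3L^3)$. □

The proof of Lemma 7 uses two auxiliary lemmas. The first constructs a point at which independent rows sit on their kinks and no other row does.

Under the hypothesis of Lemma 7, the functions $\ell_i(t):=\langle z_i,t\rangle-\phi_i$ on $\mathbb R^Q$ are known and nonconstant. No two are proportional, by (6). Fix any linear coordinates $t_1,t_2,\dots$ on $\mathbb R^Q$. Let *group $b$* consist of the rows for which $t_b$ is the last coordinate on which $\ell_i$ depends.

**Lemma 8** *For any integer $K\ge1$, we can sample $t\in\mathbb R^Q$, without calls, so that $I:=\{i:\ell_i(t)=0\}$ has the following properties.*

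*(a) The rows in $I$ are linearly independent on $Q$.*

*(b) $\Pr[i,i'\in I]\le K^{-2}$ for $i\neq i'$. If the group of $i$ has at most $K/4$ rows, then $\Pr[i\in I]\ge3/(4K)$.*

*(c) For any $H\subseteq I$, two calls give $\sum_{i\in H}z_i$. For any $v\in\{0,1\}^d$, a total of $O(L)$ calls gives all the values $\langle z_i,v\rangle$ with $i\in I$.*

**PROOF.** Choose the coordinates in order. Given $t_1,\dots,t_{b-1}$, each row in group $b$ has exactly one root, meaning a value of $t_b$ at which $\ell_i=0$. If the group has at most $K/4$ rows, list the roots that belong to exactly one row. Otherwise start with an empty list. Pad the list to $K$ values with the smallest positive integers that are not roots of this group, and draw $t_b$ uniformly from it.

Then $I$ contains at most one row per group, which proves (a). Given the earlier coordinates, a row enters $I$ with probability at most $1/K$. This proves the first part of (b).

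For two rows in one group, the difference of their roots is an affine function of the earlier coordinates. It is not identically zero, since the $\ell_i$ are not proportional. By $(\star)$, it vanishes with probability at most $1/K$. In a group of at most $K/4$ rows, a given root is therefore listed with probability at least $3/4$. This completes (b).

For (c), choose thresholds $\theta_i$ for $i\in I$. By (a), there is $r\in\mathbb R^Q$ with $\langle z_i,r\rangle=-\theta_i$ for all $i\in I$. For small $\eta>0$,

$$G\big(u+t+\eta(v+r)\big)=\sum_{\ell_i(t)>0}z_i+\sum_{i\in I:\ \langle z_i,v\rangle\ge\theta_i}z_i.\tag{8}$$

Taking $v=0$ and all $\theta_i=1$ gives the first sum. Taking $v=0$ and $\theta_i=\pm1$ then gives any subset sum. For general $v$, the restriction of the second sum to $Q$ identifies its terms, by (a). One call thus compares every $\langle z_i,v\rangle$ with its own threshold. These values are integers in $[-dB,dB]$, so simultaneous binary search finds them in $O(L)$ calls. □

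Call a random set $I$ of indices *$K$-spread* if $\Pr[a\in I]\ge3/(4K)$ and $\Pr[a,a'\in I]\le K^{-2}$ for all indices $a\ne a'$. A *$K$-sample* of a vector $x$ is a pair $(H,\sum_{a\in H}x_a)$, where $H$ is a uniformly random subset of a $K$-spread set.

**Lemma 9** *Let $x$ have at most $2^L$ coordinates. Given $O(KL)$ independent $K$-samples, there is a procedure that w.h.p. either outputs $x$ or reports failure. If $x$ has at most $K/4$ nonzeros, it outputs $x$ w.h.p.*

**PROOF.** We have $\Pr[a\in H]\ge3/(8K)$ and $\Pr[a'\in H\mid a\in H]\le2/(3K)$. If $x$ has at most $K/4$ nonzeros, a sample with $a\in H$ therefore has value $x_a$ with probability at least $5/6$. Using half of the samples, estimate each $x_a$ by the most common such value. For sparse $x$, all estimates are correct w.h.p.

Accept the estimated vector only if it predicts all the remaining samples. Suppose that it is wrong at $a$. Whenever $a\in I$, at least one of the two choices of whether $a\in H$ gives a wrong prediction. Each sample thus detects the error with probability at least $3/(8K)$. □

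**PROOF LEMMA 7.** Let $U$ be the set of rows not yet recovered, and subtract the others from $G$. Put $A:=Q^c$ and $\rho:=\operatorname{rank}Z_{U,Q}$. We enlarge $Q$ in phases, maintaining that its columns have been read and have at most $\Delta$ nonzeros in $U$. While $A\neq\emptyset$, (2) and $(\dagger)$ give

$$\operatorname{nnz}(Z_{U,A})\le\frac{\Delta}{4}\big(|A|+\rho\big),\qquad |U|\le\Delta\rho.\tag{9}$$

A phase performs row steps as long as $\rho>|A|$, and then one column step.

*Row steps.* Choose coordinates on $\mathbb R^Q$ whose first $\rho$ members are the linear forms of $\rho$ independent rows. There are then exactly $\rho$ nonempty groups. For some power of two $g$, at least $\rho/L$ groups have size in $(g/2,g]$. Lemma 8 with $K=4g$ gives

$$\mathbb E|I|\ge\frac\rho L\cdot\frac g2\cdot\frac3{16g}=\frac{3\rho}{32L}.$$

Since $|I|\le\rho$, we have $|I|\ge\rho/(16L)$ with probability at least $1/(32L)$. W.h.p. we find such a set in $O(L^2)$ draws, which cost no calls.

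Next, for each power of two $K'\le8d$, draw $H\subseteq A$ by including features independently with probability $1/(2K')$. Apply Lemma 8(c) to the indicator vector of $H$. With $O(L^2)$ calls, every row in $I$ receives one $K'$-sample of its restriction to $A$, for every $K'$. The sets $H$ are drawn after $I$, so the samples received by a fixed row are independent.

Let row $i$ have $k_i$ nonzeros in $A$. By Lemma 9, it is recovered after taking part in at most $C(k_i+1)L$ row steps of this phase, for an integer constant $C$. Let $\Phi$ be the sum over $i\in U$ of this allowance minus the participations so far. By (9) and $\rho>|A|$,

$$\Phi\le CL\big(\operatorname{nnz}(Z_{U,A})+|U|\big)\le2CL\Delta\rho.$$

Each row step lowers $\Phi$ by at least $\rho/(16L)\ge\Phi/(32C\Delta L^2)$. Initially $\Phi\le2^{O(L)}$, and $\Phi\ge1$ while $U\ne\emptyset$. So a phase has $O(\Delta L^3)$ row steps, which cost $O(\Delta L^5)$ calls.

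*Column step.* Now $\rho\le|A|$, so (9) gives $\operatorname{nnz}(Z_{U,A})\le\Delta|A|/2$. At least half of the columns in $A$ have at most $\Delta$ nonzeros in $U$.

Apply Lemma 8 in the standard coordinates with $K=4\Delta$. Each group lies in the support of one column of $Q$, so it has at most $K/4$ rows. Hence $I$ is $K$-spread on $U$. By Lemma 8(c), two calls give one $K$-sample of every column at once. By Lemma 9, $O(\Delta L)$ calls read all columns that have at most $\Delta$ nonzeros in $U$. Move exactly these columns to $Q$.

Each phase at least halves $|A|$. After at most $L$ phases, every row is known, together with its name and hence its offset. The total is $O(\Delta L^6)$ calls. □

**PROOF THEOREM 2.** *The modules apply.* A row with $k$ nonzeros avoids $D$ with probability $(1-p)^k$. If $Y$ counts its nonzeros in $P$, then $\mathbb E\,2^Y=(1+p)^k$. The probability that it avoids $D$ and has $Y>s$ is therefore at most $(1-p^2)^k2^{-s}\le2^{-s}$. So with $s=O(L)$, the hypothesis of Lemma 6 holds w.h.p.

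Probing costs $O(\gamma L^7)$ calls for each $K$, and $O(\gamma L^8)$ per trial. The columns read have frequency $O(\gamma L^3)$, and every set of rows has load at most $\gamma$. Lemma 7 thus applies with $\Delta=O(\gamma L^3)$ and costs $O(\gamma L^9)$ calls. There are $O(L^4)$ trials in all, which gives the stated bound.

*What one round recovers.* Let $\Delta_j$ be the frequencies among the rows that are unrecovered at the start of a round. Call such a row $i$, with $k$ nonzeros, *exposed* if

$$\sum_{j:\,z_{ij}\ne0}\frac1{\Delta_j}\ge\frac{k}{4\gamma}.\tag{10}$$

Features with $\Delta_j>8\gamma$ contribute at most $k/(8\gamma)$ to this sum. The others fall into at most $L$ classes $K/2<\Delta_j\le K$, where $K\le16\gamma$ is a power of two. Some class contributes at least $k/(8\gamma L)$, so it contains at least $Kk/(16\gamma L)$ features of the row.

Consider a trial with $1/(4k)<p\le1/(2k)$. The row avoids $D$ with probability at least $1/2$. Independently, the sets $P$ drawn for this $K$ miss all of these features with probability at most

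$$\exp\Big(-p\cdot\frac{Kk}{16\gamma L}\cdot\frac{64\gamma L}{K}\Big)\le e^{-1}.$$

Masking and removing rows only lower frequencies. So if the row avoids $D$ and one of these features is drawn, then the row meets $Q$ and is recovered. This has probability at least $1/4$ per trial. W.h.p. the round recovers every exposed row.

*Progress.* Let $V:=\{j:\Delta_j>0\}$. Taking $A=V$ in (2) shows that the unrecovered rows have at most $\gamma|V|$ nonzeros at the start of the round. Let $\Delta'_j$ be the frequencies at its end. The surviving rows violate (10), so

$$\sum_{j\in V}\frac{\Delta_j'}{\Delta_j}=\sum_{i\text{ surviving}}\ \sum_{j:\,z_{ij}\ne0}\frac1{\Delta_j}\le\frac{\gamma|V|}{4\gamma}=\frac{|V|}4.$$

Hence $\Delta_j'\le\Delta_j/2$ for at least half of the features in $V$.

Let $\Psi$ be the total number of binary digits of the frequencies, counting none for zero. Then $\Psi\le L|V|$, and the round lowers $\Psi$ by at least $|V|/2\ge\Psi/(2L)$. After $O(L^2)$ rounds we have $\Psi=0$, and all rows have been recovered.

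*Running time.* The point $t$ in Lemma 8 solves a nonsingular linear system of polynomial bit length, since each coordinate is either a small integer or is fixed by an equation $\ell_i(t)=0$. The vectors $r$, the masks and the numbers $\eta$ then also have polynomial bit length. All remaining operations are sampling, counting, continued fractions and linear algebra. □

**PROOF THEOREM 3.** Let $(S,A)$ attain (2). Put $\nu:=\operatorname{nnz}(X_{S,A})$ and $r:=|A|+\operatorname{rank}X_{S,A^c}$, so that $\nu=r\,\Gamma(X)$. We may assume that every row in $S$ meets $A$, and hence $|S|\le\nu$. Obtain $X'$ by redrawing the nonzero entries of this block independently and uniformly from $\{1,\dots,M\}$.

*The load stays small.* Take a nonsingular $n\times n$ submatrix of $X$, and replace the entries to be redrawn by indeterminates. It has rank $n$ over the field of rational functions. Now substitute the random values one row at a time.

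Each substitution lowers the rank by at most one. It does so with conditional probability at most $1/M$, by $(\star)$, because a largest nonzero minor is affine in the variables of that row. The final rank is therefore below $n/2$ with probability at most $2^nM^{-n/2}$. Summing over all square submatrices gives a failure probability of at most

$$\sum_{n\ge1}\big(2md/\sqrt M\big)^n\le1/9.$$

Outside this event, every submatrix keeps at least half its rank, so $\Gamma(X')\le2\Gamma(X)$. The algorithm must therefore succeed on $X'$ with probability at least $4/9$.

*Few calls give little information.* Let the algorithm know everything except the redrawn values. For a given query, the reply is determined by the number and the sum of the vectors $y_ix'_i$, $i\in S$, that have positive loss. The restriction of this sum to $A^c$ lies in the known row space of $X_{S,A^c}$. So the sum is determined by $r$ fixed coordinates, each an integer in $[-mM,mM]$. There are at most $(2mM+1)^{r+1}\le M^{4r}$ possible replies.

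Fix the algorithm's random choices, and suppose that it makes at most $\Gamma(X)/16$ calls. It then has at most $M^{\nu/4}$ possible outputs. A risk function determines the multiset $\{y_ix'_i:i\in S\}$, so it arises from at most $|S|!\le m^\nu\le M^{\nu/2}$ of the $M^\nu$ equally likely matrices. The success probability is at most $M^{-\nu/4}<1/4$, a contradiction. □

**PROOF COROLLARY 4.** Here $q=1$, so frequencies in $Z$ are at most those in $X$. Run $O(L)$ trials of Algorithm 1 with $p=1/(2k)$. In each trial, use only $K=\Delta$ and draw $2k$ sets $P$.

A row as in the statement avoids $D$ with probability at least $1/2$. Independently, its rare feature lies in some $P$ with probability at least $1-e^{-1}$. So w.h.p. every such row reaches the completion step in some trial.

W.h.p. all rows avoiding $D$ have $O(kL)$ nonzeros. Those passed to completion also meet a column of frequency $O(\Delta L^3)$. By Lemma 1(c), their load is $O(k\Delta L^4)$, whatever the load of $X$. Lemma 7 therefore recovers them with $O(k\Delta L^{10})$ calls per trial, which dominates the cost of probing. After undoing the shift of the origin, each recovered kink is the hyperplane $\langle y_ix_i,w\rangle=1$, which determines $y_ix_i$. □
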